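\documentclass[twoside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\rz}{\mathbb{R}}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\pt}{\partial_t}
\newcommand{\oQ}{\overline Q}
\newcommand{\oO}{\overline\Omega}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent{\sc #1:}\quad}
\newcommand{\step}[1]{\par\vspace{3mm}\noindent\underline{\sc Step #1:}\ \ }

\begin{document}

\begin{center}
{\bf\LARGE A sharp superlinear growth exponent\\[1mm]
for a nonstandard nonlocal phase field\\[3mm]
system with negative controls}

\vspace{8mm}
{\small {\bf Key words:} Nonlocal phase field systems, distributed control,
separation property,\\ anomalous exponents, self-similar subsolutions, lower bounds.\\[2mm]
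{\bf AMS (MOS) Subject Classification:} 35K55, 35B45, 35C06, 49K20.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
The control theory of Colli, Gilardi and Sprekels for their nonlocal phase field
system rests on a uniform bound for the chemical potential and on the separation of
the order parameter from the pure phases, both proved for nonnegative controls. We
determine how these bounds deteriorate without the sign condition. We work in three
dimensions, with a logarithmic potential, a spatial convolution as nonlocal term,
zero initial chemical potential, and a concave coupling function $g\ge0$ having a
nondegenerate interior maximum. For nonnegative controls of size $M$, the chemical
potential is $O(M)$. For controls of arbitrary sign, it is at most $M^{p^*+o(1)}$, and
the distance from the pure phases is at least $\exp(-M^{p^*+o(1)})$. The exponent
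$p^*\in(1,2)$ is given by an eigenvalue problem and depends only on the ratio $\omega$
of the extreme values of $1+2g$. Our main result is that neither exponent can be
lowered: both are attained, along a sequence of constant controls $u\equiv-M$, for
Baire generic initial data in $H^1\cap C^0$ that cross the maximum point of $g$.
Moreover, $2-p^*\sim8\pi^2/\log^2\omega$ as $\omega\to\infty$.
\end{abstract}

\section{Introduction}

We fix a bounded and connected open set $\Omega\subset\rz^3$ with smooth boundary
$\Gamma$ and a time $T>0$. We write $Q:=\Omega\times(0,T)$ and
$\Sigma:=\Gamma\times(0,T)$, and $\dn$ is the outward normal derivative. Our subject
is the following growth problem:

\vspace{3mm}\noindent
{\bf (GP)} \ Find the infimum of the exponents $p$ for which an estimate
\begin{equation}\label{GP}
\|\mu\|_{L^\infty(Q)}+\|F_1'(\rho)\|_{L^\infty(Q)}\le C\bigl(1+\|u\|_{L^\infty(Q)}\bigr)^p
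\quad\forall\,u\in L^\infty(Q)
\end{equation}
holds for the solutions to the state system
\begin{align}
&(1+2g(\rho))\,\pt\mu+\mu\,g'(\rho)\,\pt\rho-\Delta\mu=u\quad\mbox{in }Q,\label{ss1}\\
&\pt\rho+B[\rho]+F'(\rho)=\mu\,g'(\rho)\quad\mbox{in }Q,\label{ss2}\\
&\dn\mu=0\quad\mbox{on }\Sigma,\label{ss3}\\
&\rho(\cdot,0)=\rho_0,\quad\mu(\cdot,0)=0\quad\mbox{in }\Omega.\label{ss4}
\end{align}

Here, $\rho\in(0,1)$ is an order parameter, $\mu$ is the chemical potential, and $u$
is a distributed control. The function $g$ is nonnegative and concave, $B$ is a
spatial convolution, and $F$ is a smooth perturbation of
\begin{equation}\label{log}
F_1(\rho)=\hat c\,\bigl(\rho\log\rho+(1-\rho)\log(1-\rho)\bigr),\qquad\hat c>0.
\end{equation}
Thus, the second term in \eqref{GP} measures on a logarithmic scale how close $\rho$
comes to the pure phases $0$ and $1$.

The system goes back to the model of phase segregation of Podio-Guidugli \cite{PG};
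see \cite{CGPS,CGPSco} for the analysis and the control of the local version. The
nonlocal version was introduced in \cite{CGS3}, and its optimal control was studied by
Colli, Gilardi and Sprekels in \cite{CGS} and, for obstacle potentials, in
\cite{CGSobs}. The stability estimate, the differentiability of the control-to-state
mapping and the optimality conditions in \cite{CGS} all depend on
\cite[Thm.~2.1]{CGS}, which bounds the left-hand side of \eqref{GP} on the set of
admissible controls. These controls are required to be nonnegative, and the authors
stress that their analysis cannot do without this. The condition yields $\mu\ge0$,
which is the physically meaningful regime. It is natural to ask how much of the
estimate is really due to it.

We answer this question when $g$ has a nondegenerate maximum at some point
$\rho_c\in(0,1)$, as is the case for $g(\rho)=\kappa\rho(1-\rho)$ with $\kappa>0$. Put
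\begin{equation}\label{apm}
a_-:=1+2\min g,\qquad a_+:=1+2\max g,\qquad\omega:=a_+/a_->1,
\end{equation}
and define
\begin{equation}\label{nustar}
\nu^*:=\inf_{A,Z}\ \frac{\int_{\rz^3}\bigl(|\nabla Z|^2+\frac1{16}|y|^2A^2Z^2\bigr)\,dy}
{\int_{\rz^3}AZ^2\,dy}\,,\qquad p^*:=\frac4{1+4\nu^*}\,,
\end{equation}
where $A:\rz^3\to[a_-,a_+]$ is measurable and $Z\in H^1(\rz^3)\setminus\{0\}$ has
compact support. Under the assumptions {\bf (A1)}--{\bf (A4)} of Section~2, we prove
the following.

\begin{itemize}
\item The number $p^*$ depends only on $\omega$. It satisfies $1<p^*<2$, and
$2-p^*\sim8\pi^2/\log^2\omega$ as $\omega\to\infty$ (Lemma~2.1).
\item The estimate \eqref{GP} holds for every $p>p^*$. If only nonnegative controls are
admitted, then it holds with $p=1$, and the separation from the pure phases does not
depend on the control at all (Theorem~3.2).
\item For Baire generic $\rho_0\in H^1(\Omega)\cap C^0(\oO)$ with
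$0<\min\rho_0<\rho_c<\max\rho_0<1$, each of the two terms in \eqref{GP} violates the
estimate for every $p<p^*$, already for the constant controls $u\equiv-M$. If $B=0$
and $F'(\rho_c)=0$, this also happens for some $C^\infty$ data arbitrarily close to the
constant $\rho_c$ (Theorem~4.1 and Corollary~4.2).
\end{itemize}

The last item is the main result. Let us describe the mechanism behind it. With
$a:=1+2g(\rho)$ and $\theta:=-\mu$, Eq.~\eqref{ss1} for $u\equiv-M$ reads
$\sqrt a\,\pt(\sqrt a\,\theta)-\Delta\theta=M$. A large positive $\theta$ makes the
state $\rho_c$ unstable. When $\rho$ leaves it, $a$ drops from $a_+$ to $a_-$, and this
amplifies $\theta$. At a single point, the amplification is only by a bounded factor.
However, the switching times can be prescribed through a very small change of
$\rho_0$. We let them oscillate rapidly in space, in such a way that the local average
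of $a$ is a self-similar profile collapsing to a point, and the amplification is then
repeated on about $\log M$ scales. The profiles $A$ that are optimal in \eqref{nustar}
turn out to be radially nonincreasing. They can therefore be realized although each
point switches only once, and this is why the two bounds meet.

We are not aware of earlier lower bounds for this system; the papers
\cite{CGS3,CGS,CGSobs} do not track the dependence of their constants on the control.
For upper bounds, the closest tools known to us come from quadratic
reaction-diffusion systems \cite{CGV,FMT,BDD}, which share with \eqref{ss1} the
structure $\pt(a\mu^2)-\Delta\mu^2\le2u\mu$. These works use a H\"older estimate to beat
a critical scaling, and our upper bound follows the same general plan. To get the
exact exponent, we use instead a weighted energy estimate in the tradition of Aronson
\cite{Ar}, with a weight adapted to \eqref{nustar}. Singular solutions generated by
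self-similar coefficients are known for other equations, see \cite{PS,Si,AEK}, and so
are anomalous exponents defined by eigenvalue problems, see \cite{KPV,AT}. In our
problem, the coefficient cannot be chosen: it has to be produced by \eqref{ss2}. The
idea that nonuniform initial data prescribe ignition times is classical in combustion
theory \cite{Ze}.

In Section 2, we list the assumptions and study the exponent $p^*$. Section~3 contains
the upper bounds. The lower bounds are proved in Section~4.

We put $H:=L^2(\Omega)$ and $V:=H^1(\Omega)$, and $\|\cdot\|_p$ is the $L^p$ norm over
the domain of the function at hand. By $D_r(x)$ we mean the open ball of radius $r$
about $x$, and $D_r:=D_r(0)$. The space $W^{2,1}_6$ consists of the functions $v$ with
$v,\,v_t,\,\nabla v,\,\nabla^2v\in L^6$. The letters $c$ and $C$ stand for positive
constants, possibly different at each occurrence, that never depend on the control.

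\section{General assumptions\\ and the critical exponent}

Our hypotheses are the following.

\vspace{3mm}\noindent
{\bf (A1)} \ $F=F_1+F_2$, with $F_1$ as in \eqref{log} and $F_2\in C^3[0,1]$.

\vspace{2mm}\noindent
{\bf (A2)} \ $\rho_0\in\cR:=\{v\in V\cap C^0(\oO):\ 0<v<1\mbox{ in }\oO\}$.

\vspace{2mm}\noindent
{\bf (A3)} \ $g\in C^3[0,1]$ is nonnegative and concave, and there is some
$\rho_c\in(0,1)$ with $g'(\rho_c)=0$ and $g''(\rho_c)<0$.

\vspace{2mm}\noindent
{\bf (A4)} \ $B[\rho](x,t)=b_0(x)+\int_\Omega k(|y-x|)\,\rho(y,t)\,dy$, where $b_0$ is
Lipschitz continuous and $x\mapsto k(|x|)$ belongs to $W^{1,1}_{\rm loc}(\rz^3)$.

\head{Remark 1}
Condition {\bf (A4)} covers $B=0$, the Newtonian potential, and all kernels in
\cite[Remark~2]{CGS}. With such a kernel, our data fulfill the hypotheses (A1)--(A4) of
\cite{CGS}. The operator $B$ is Lipschitz continuous on $H$ and on $C^0(\oO)$, and there
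is some $C_B\ge0$ such that
\begin{equation}\label{Bbound}
|B[\rho]|+|\nabla B[\rho]|\le C_B,\qquad|\pt B[\rho]|\le C_B\|\rho_t\|_\infty
\qquad\mbox{if }0\le\rho\le1.
\end{equation}
The assumptions are invariant under the substitution $\rho\mapsto1-\rho$.

\vspace{3mm}
The optimization with respect to $A$ in \eqref{nustar} can be done pointwise. For
$\nu>0$ and $y\in\rz^3$, let
\begin{equation}\label{Unu}
U_\nu(y):=\max_{a_-\le a\le a_+}\Bigl(\nu a-\frac{a^2|y|^2}{16}\Bigr).
\end{equation}
The maximum is attained at
\begin{equation}\label{Anu}
A_\nu(y):=\max\bigl\{a_-,\min\{a_+,8\nu/|y|^2\}\bigr\},
\end{equation}
which is a Lipschitz function of $y$. By the definition of $\nu^*$,
\begin{equation}\label{form}
\nu\le\nu^*\quad\Longleftrightarrow\quad
\int_{\rz^3}U_\nu Z^2\,dy\le\int_{\rz^3}|\nabla Z|^2\,dy\quad\forall\,Z\in C_c^\infty(\rz^3).
\end{equation}
We denote by $P_\nu$ the radial function with $P_\nu(0)=0$ and
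$\nabla P_\nu(y)=\frac14A_\nu(y)\,y$. Since $a_-\ge1$, we have $P_\nu(y)\ge|y|^2/8$.
Finally, we set
\begin{equation}\label{gstar}
\gamma^*:=\frac34-\nu^*,\qquad\mbox{so that}\quad p^*=\frac1{1-\gamma^*}\,.
\end{equation}

\head{Lemma 2.1}
{\em The number $\nu^*$ depends only on $\omega>1$. It satisfies $\nu^*<3/4$ and}
\begin{equation}\label{nubounds}
\frac14\sqrt{1+4\beta^2}\le\nu^*\le\frac14+\frac{2\pi^2}{\log^2\omega}\,,
\qquad\mbox{\em where }\ \beta:=\frac{\pi}{22+\log(2\sqrt\omega)}\,.
\end{equation}
{\em In particular, $0<\gamma^*<1/2$ and $1<p^*<2$, and
$(2-p^*)\log^2\omega\to8\pi^2$ as $\omega\to\infty$.}

\head{Proof}
The dilation $y\mapsto\sqrt{a_-}\,y$ reduces \eqref{nustar} to the case $a_-=1$,
$a_+=\omega$. By density, we may use $Z=e^{-|y|^2/8}$ as a test function. For $A=1$, the
quotient equals $3/4$. If we raise $A$ to $1+\eps$ in $D_1$, where
$0<\eps\le\min\{1,\omega-1\}$, then the numerator minus $3/4$ times the denominator
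becomes
$$\int_{D_1}\Bigl(\frac{(2\eps+\eps^2)|y|^2}{16}-\frac{3\eps}4\Bigr)Z^2\,dy<0 .$$
Hence, $\nu^*<3/4$.

Next, on each ray from the origin we write $Z=|y|^{-1/2}z(\xi)$ with $\xi=\log|y|$. The
radial part of the Dirichlet integral then becomes $\int(z_\xi^2+\frac14z^2)\,d\xi$. Take
$A=2/|y|^2$ in the shell $2/\omega<|y|^2<2$, and let $z$ be the first Dirichlet
eigenfunction of the corresponding $\xi$-interval, whose length is $\frac12\log\omega$.
The quotient equals $\int(z_\xi^2+\frac12z^2)\,d\xi\big/\int2z^2\,d\xi$, which is the
upper bound in \eqref{nubounds}.

For the lower bound, let $\nu:=\frac14\sqrt{1+4\beta^2}$. Then $\beta<1/7$ and
$2\le8\nu\le3$, and \eqref{Unu} gives
$$\frac14-|y|^2U_\nu(y)=-\beta^2+\frac1{16}\,
{\rm dist}^2\bigl(8\nu,[\,|y|^2,\omega|y|^2\,]\bigr).$$
Let $J$ be the $\xi$-interval on which $\omega^{-1/2}<|y|<2$. It has the length
$L=\log(2\sqrt\omega)$, and we call its midpoint $\xi_0$. The above expression is at
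least $W(\xi)$, where $W:=-\beta^2$ in $J$ and $W:=1/25\le1/16-\beta^2$ outside $J$.
Extend $\cos(\beta(\xi-\xi_0))$ continuously from $J$ to $\rz$ by a multiple of
$e^{-|\xi-\xi_0|/5}$. Since $\beta\tan(\beta L/2)=\beta\cot(11\beta)\le1/5$, we obtain a
positive supersolution for the operator $-\partial_\xi^2+W$. Therefore,
$\int(z_\xi^2+Wz^2)\,d\xi\ge0$ for all $z\in H^1(\rz)$, and \eqref{form} yields
$\nu\le\nu^*$. Both bounds in \eqref{nubounds} are of the form
$\frac14+(2\pi^2+o(1))/\log^2\omega$, whence the last assertion follows. \qed

\section{Upper bounds for the state system}

We call a coefficient $a$ {\em admissible} if $a,a_t\in C^0(\oQ)$ and $a_-\le a\le a_+$.
For such $a$ and $u\in L^\infty(Q)$, consider the linear problem
\begin{equation}\label{lin}
\cL_a\mu:=a\mu_t+\tfrac12a_t\mu-\Delta\mu=u\ \mbox{ in }Q,\qquad
\dn\mu=0\ \mbox{ on }\Sigma,\qquad\mu(\cdot,0)=0 .
\end{equation}
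By the $L^p$ theory for continuous coefficients \cite[Ch.~VII]{Li}, it has a unique
solution $\mu\in W^{2,1}_6(Q)$; in particular, $\mu$ and $\nabla\mu$ are continuous in
$\oQ$. The identity
\begin{equation}\label{chain}
(av_t+\tfrac12a_tv)\,v^+=\tfrac12\,\pt\bigl(a\,(v^+)^2\bigr)
\end{equation}
gives the comparison principle for $\cL_a$. Its analogue with $v$ in place of $v^+$ gives
\begin{equation}\label{energy}
\|\mu(t)\|_H^2+\int_0^t\|\nabla\mu(t')\|_H^2\,dt'\le C\,t^2\,\|u\|_\infty^2 ,
\end{equation}
with $C$ independent of $a$.

For small $d\in(0,1)$, we extend $a$, $u$ and $\mu$ to
$\Omega_d:=\{{\rm dist}(\cdot,\Omega)<d\}$ by even reflection along the normals to
$\Gamma$. For $t<0$, we extend them by $a(\cdot,0)$, $0$ and $0$, respectively. Owing to
the boundary condition, the extension of $\mu$ is still of class $W^{2,1}_6$, and
\begin{equation}\label{refl}
m\,(a\mu_t+\tfrac12a_t\mu-u)={\rm div}(\cG\nabla\mu)\quad\mbox{in }\Omega_d\times(-\infty,T).
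\end{equation}
The function $m$ and the symmetric matrix $\cG$ depend only on $x$ and equal $1$ and the
identity in $\oO$. They are Lipschitz continuous, because the differential of the
reflection is orthogonal on $\Gamma$.

We can thus use the interior estimates of the Krylov--Safonov theory, see \cite{KS} and
\cite[Ch.~VII]{Li}: the local maximum principle, the H\"older estimate, and the weak
Harnack inequality. We need them in the following form, in which the constants depend
on $a$ only through $a_\pm$.

\vspace{3mm}\noindent
{\bf (K1)} \ If $(x_0,t_0)\in\oQ$, $0<r\le d/2$ and $r^2\|a_t\|_\infty\le1$, then
$$|\mu(x_0,t_0)|\le C\Bigl(r^{-5}\int_{t_0-r^2}^{t_0}\int_{D_r(x_0)}\mu^2\,dx\,dt\Bigr)^{1/2}
+Cr^2\|u\|_\infty .$$

\noindent
{\bf (K2)} \ There is some $\alpha\in(0,1)$ such that
$$\|\mu\|_{C^\alpha(\oQ)}\le C\bigl(\|\mu\|_\infty+\|u-\tfrac12a_t\mu\|_\infty\bigr).$$

\noindent
{\bf (K3)} \ Let $Y\ge1$ and $\Lambda\ge0$, and let $0\le v\in W^{2,1}_6$ satisfy
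$av_t-\Delta v\ge-\Lambda v$ in a cylinder $D_{2Yr}\times(T-6r^2,T)\subset Q$. If $v\ge1$
on at least half of $D_r\times(T-5r^2,T-4r^2)$, then $v\ge c(Y,\Lambda T,a_\pm)>0$ in
$D_{Yr}\times(T-2r^2,T]$.

\head{Theorem 3.1}
{\em For every $\gamma\in(\gamma^*,1/2)$, there is a constant $C$, depending only on
$\gamma$, $a_\pm$, $\Omega$ and $T$, with the following property: if $a$ is admissible and
$|a_t|\le K$ for some $K\ge1$, then the solution to \eqref{lin} satisfies}
\begin{equation}\label{linbound}
\|\mu\|_\infty\le C\,K^\gamma\,\|u\|_\infty .
\end{equation}

\head{Proof}
We may assume that $\|u\|_\infty=1$. Put $\nu:=\frac34-\gamma\in(\frac14,\nu^*)$. By
\eqref{Unu}, we have $U_\nu+(\nu^*-\nu)\le U_{\nu^*}\le\nu^*a_+-|y|^2/16$. We can
therefore fix $\eta\in(0,1)$ so small that
\begin{equation}\label{gap}
(1-\eta)\,U_{\nu^*}(y)-U_\nu(y)\ge c\,(1+|y|^2)\quad\forall\,y\in\rz^3 .
\end{equation}

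\step1
Let $(x_0,t_0)\in\oQ$ and $r:=\frac d2K^{-1/2}$, where $d$ will be chosen below. For
$t\le t_0$, we define
$$s:=t_0+r^2-t,\qquad y:=\frac{x-x_0}{\sqrt s}\,,\qquad f(x,t):=s^{-\nu}e^{-P_\nu(y)} .$$
With $A=A_\nu(y)$, we compute
$$\frac{\nabla f}f=-\frac{Ay}{4\sqrt s}\,,\qquad\frac{f_t}f=\frac1s\Bigl(\nu-\frac{A|y|^2}8\Bigr).$$
By \eqref{Anu}, $A=a_+$ where $f_t>0$, and $A=a_-$ where $f_t<0$. Hence $af_t\le Af_t$,
whatever the admissible coefficient $a$ is, and we obtain
\begin{equation}\label{weight}
aff_t+|\nabla f|^2\le s^{-1}U_\nu(y)\,f^2 .
\end{equation}

\step2
Take $\chi\in C_c^\infty(\Omega_d)$ with $0\le\chi\le1$ and $\chi=1$ in $\Omega_{d/2}$, and
put $\varphi:=\chi f$ and $v:=\mu\varphi$. Testing \eqref{refl} by $\mu\varphi^2$, we find
that
\begin{align}
&\frac12\frac d{dt}\int_{\Omega_d}m\,a\,v^2\,dx+\int_{\Omega_d}\cG\nabla v\cdot\nabla v\,dx\nonumber\\
&=\int_{\Omega_d}\mu^2\bigl(m\,a\,\varphi\varphi_t+\cG\nabla\varphi\cdot\nabla\varphi\bigr)dx
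+\int_{\Omega_d}m\,u\,\varphi\,v\,dx .\label{wid}
\end{align}
The coefficients $m$ and $\cG$ differ from $1$ and the identity by at most $Cd$. On the
support of $\nabla\chi$ we have $|x-x_0|\ge d/2$, so that $f$ and $\nabla f$ are bounded
there, independently of $x_0$ and $s$. Thus, by \eqref{weight},
$$m\,a\,\varphi\varphi_t+\cG\nabla\varphi\cdot\nabla\varphi
\le s^{-1}\bigl(U_\nu(y)+Cd\,(1+|y|^2)\bigr)\varphi^2+C_d ,$$
where only $C_d$ depends on $d$. In view of \eqref{gap}, we can fix $d$ so small that the
right-hand side is at most $(1-\eta)s^{-1}U_{\nu^*}(y)\varphi^2+C_d$ and that all
eigenvalues of $\cG$ are at least $1-\eta$. After a dilation, \eqref{form} states that
$$\int s^{-1}U_{\nu^*}(y)\,v^2\,dx\le\int|\nabla v|^2\,dx .$$
The singular term in \eqref{wid} is therefore absorbed by the left-hand side. Moreover,
$\|\varphi(t)\|_2^2\le Cs^{3/2-2\nu}\le C$ for $0\le t\le t_0$, and $\|\mu(t)\|_2\le C$ by
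\eqref{energy}. Gronwall's lemma now gives $\|v(t)\|_2\le C$ for all $t\le t_0$.

\step3
In $D_r(x_0)\times(t_0-r^2,t_0)$, we have $\varphi\ge c\,r^{-2\nu}$. The mean value of
$\mu^2$ over this cylinder is thus at most $Cr^{4\nu-3}=Cr^{-4\gamma}$, and {\bf (K1)}
yields $|\mu(x_0,t_0)|\le Cr^{-2\gamma}\le CK^\gamma$. \qed

\head{Remark 2}
If $a_n\to a$ and $\pt a_n\to\pt a$ uniformly, then the corresponding solutions to
\eqref{lin} converge uniformly. Indeed, $\cL_{a_n}(\mu_n-\mu)\to0$ in $L^2(Q)$, so that
$\mu_n\to\mu$ in $L^2(Q)$ by the energy estimate, and the $\mu_n$ are equicontinuous by
\eqref{linbound} and {\bf (K2)}.

\head{Theorem 3.2}
{\em Assume} {\bf (A1)}--{\bf (A4)}. {\em For every $u\in L^\infty(Q)$, the system
\eqref{ss1}--\eqref{ss4} has a unique solution with $\mu\in W^{2,1}_6(Q)$,
$\rho\in C^1([0,T];C^0(\oO))$ and $0<\rho<1$ in $\oQ$. For fixed $u$, the mapping
$\rho_0\mapsto(\rho,\mu)$ is continuous with respect to uniform convergence. Moreover,
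the following holds, with constants that depend on $\rho_0$ only through a bound for
$\|F_1'(\rho_0)\|_\infty$.}

\vspace{1mm}\noindent
{\bf (i)} \ {\em The estimate \eqref{GP} is valid for every $p>p^*$.}

\vspace{1mm}\noindent
{\bf (ii)} \ {\em If $u\ge0$, then $0\le\mu\le C\|u\|_\infty$ and $\|F_1'(\rho)\|_\infty\le C$.}

\head{Proof}
\step1
Let $K\ge1$ and $\hat\mu\in C^0(\oQ)$ with $|\hat\mu|\le K$. We solve \eqref{ss2}, with
$\hat\mu$ in place of $\mu$, as an ordinary differential equation in $C^0(\oO)$. It has
the form $\rho_t+F_1'(\rho)=f$ with $|f|\le CK$. Since $F_1'$ is increasing,
$|F_1'(\rho)|\le\max\{\|F_1'(\rho_0)\|_\infty,CK\}$. Hence, the solution is global, and
\begin{equation}\label{odebound}
|F_1'(\rho)|+|\rho_t|\le CK .
\end{equation}
Let $\mu$ solve \eqref{lin} with $a=1+2g(\rho)$, and let $\gamma\in(\gamma^*,1/2)$. By
Theorem~3.1, $\|\mu\|_\infty\le CK^\gamma\|u\|_\infty$. This is at most $K$ if $K$ is a
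large multiple of $(1+\|u\|_\infty)^{1/(1-\gamma)}$. The mapping $\hat\mu\mapsto\mu$ is
continuous by Remark~2 and compact by {\bf (K2)}. Schauder's theorem provides a solution,
and it satisfies \eqref{GP} with $p=1/(1-\gamma)$.

\step2
Let $(\rho_i,\mu_i)$, $i=1,2$, be solutions for the same control, and put
$a_i:=1+2g(\rho_i)$, $\rho:=\rho_1-\rho_2$ and $\mu:=\mu_1-\mu_2$. In this step only, $C$
may depend on $\|\mu_i\|_\infty$ and $\|F_1'(\rho_i)\|_\infty$. From \eqref{ss2}, we get
$\|\rho_t\|_H\le C(\|\rho\|_H+\|\mu\|_H)$. Integration of \eqref{ss1} in time gives
$$a_1\mu-\Delta\int_0^t\mu\,dt'=-(a_1-a_2)\mu_2+\frac12\int_0^t(\mu_1\pt a_1-\mu_2\pt a_2)\,dt',$$
and the norm in $H$ of the right-hand side is at most
$C(\|\rho(0)\|_H+\int_0^t\|\mu\|_H\,dt')$. We test by $\mu$, integrate in time, and apply
Gronwall's lemma to arrive at $\|\mu\|_{L^2(Q)}\le C\|\rho(0)\|_H$. This proves
uniqueness, and (i) follows from Step~1 and \eqref{gstar}. Together with (i) and
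{\bf (K2)}, the same estimate shows that $\mu\in C^0(\oQ)$ depends continuously on
$\rho_0$. By \eqref{ss2}, so does $\rho$.

\step3
If $u\ge0$, then $\mu\ge0$ by comparison. Since $g'(0)>0>g'(1)$, the function $g'F'$ is
bounded from above. Therefore,
$$\tfrac12a_t=\mu\,g'(\rho)^2-g'(\rho)\bigl(F'(\rho)+B[\rho]\bigr)\ge-C ,$$
and $\|u\|_\infty\,t\,e^{Ct}$ is a supersolution to \eqref{lin}. Finally, $\mu g'(\rho)$ is
nonpositive for $\rho\ge\rho_c$ and nonnegative for $\rho\le\rho_c$. Thus $\rho_t<0$ if
$\rho$ is close to $1$, and $\rho_t>0$ if $\rho$ is close to $0$, with thresholds that do
not depend on $u$. \qed

\section{Lower bounds and sharpness\\ of the exponent}

We now show that a small change of the initial datum makes a constant negative control
almost saturate the bound of Theorem~3.2(i).

\head{Theorem 4.1}
{\em Assume} {\bf (A1)}, {\bf (A3)} {\em and} {\bf (A4)}. {\em Let $p<p^*$, and let
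$\hat\rho_0\in\cR$ be equal to $\rho_c$ in a ball $D\subset\Omega$. Then there is for every
sufficiently large $M$ some $\rho_0^M\in\cR$ with the following properties.}

\vspace{1mm}\noindent
{\bf (i)} \ {\em The solution to \eqref{ss1}--\eqref{ss4} for $\rho_0=\rho_0^M$ and
$u\equiv-M$ satisfies}
\begin{equation}\label{goal}
\mu(x,T)\le-M^p\quad\mbox{\em and}\quad|F_1'(\rho(x,T))|\ge M^p\quad\mbox{\em for some }x\in D .
\end{equation}

\noindent
{\bf (ii)} \ {\em The difference $\rho_0^M-\hat\rho_0$ has compact support in $D$ and tends to
zero in $V\cap C^0(\oO)$ as $M\to\infty$.}

\vspace{1mm}\noindent
{\em If $B=0$ and $F'(\rho_c)=0$, then one can achieve that this difference is smooth and
tends to zero in $C^\infty(\oO)$.}

\head{Proof}
By Remark 1, we may assume that $g(1)=\min g$. We write $h:=-g'$ and fix $\sigma_0>0$ such
that $I:=[\rho_c-2\sigma_0,\rho_c+2\sigma_0]\subset(0,1)$ and $h'\ge c_0>0$ in $I$. Recall
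that $h$ is nondecreasing and that $h(\rho_c)=0$.

From \eqref{gstar}, we get $1+(3-p^*)\gamma^*/(2-3\gamma^*)=p^*$. We can thus choose
$0<\gamma_0<\gamma<\gamma^*$ and $\bar p\in(p^*,2)$ such that
\begin{equation}\label{param}
p<1+\frac{(3-\bar p)\,\gamma_0}{2-3\gamma_0}\,.
\end{equation}
We put
$$\nu:=\tfrac34-\gamma\in(\nu^*,\tfrac34),\qquad K:=M^{\bar p},\qquad\ell:=\exp(-M^{1/4}).$$
Throughout the proof, $M$ is tacitly assumed to be large. Notice that $\ell$ is smaller
than every negative power of $M$, while $e^{-cM}$ is smaller than every power of $\ell$.

Let the origin be the center of $D$, and take $R\in(0,1)$ with $D_{4R}\subset D$ and
$2a_+R^2/\nu\le T/2$. Let $S$ be the $1$-periodic function that equals $a_-$ at the
integers and $a_+$ at the half-integers and is affine in between. The switching times
will be
\begin{equation}\label{tau}
\tau(x):=T-\frac{|x|^2}{8\nu}\,S(x_1/\ell),\qquad x\in D_{4R}.
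\end{equation}
Clearly, $T/2\le\tau\le T$ and $|\nabla\tau|\le C/\ell$. In Steps 1--3, we construct a
solution that leaves the state $\rho_c$ at these times. In Steps 4--7, we show that it
satisfies \eqref{goal}.

\step1
We first study the equation for the order parameter. With a constant $c_1>0$ to be fixed
below, let $\cK$ be the set of all $(\theta,\zeta)\in C^0(\oQ)^2$ such that
$$c_1Mt\le\theta\le K,\qquad|\zeta|\le C_B,\qquad
\|\theta\|_{C^\alpha(\oQ)}+\|\zeta\|_{C^\alpha(\oQ)}\le M^5 .$$
This set is nonempty, convex and compact. If $B=0$, we take $C_B=0$. The functions
$\theta$ and $\zeta$ stand for $-\mu$ and $B[\rho]$. Given $(\theta,\zeta)\in\cK$, consider
for each $x\in\oO$ the equation
\begin{equation}\label{ode}
\rho_t=\theta\,h(\rho)-F'(\rho)-\zeta ,
\end{equation}
with a continuous initial datum taking its values in $I\cup\hat\rho_0(\oO)$. As in
\eqref{odebound}, we have $|\rho_t|\le CK$. We claim that, for $t\ge\ell$,
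\begin{equation}\label{rigid}
\pm\rho_t(x,t)>2\quad\Longrightarrow\quad\pm\bigl(\rho(x,t)-\rho(x,t-\ell)\bigr)>\ell .
\end{equation}
Indeed, $\rho_t+F_1'(\rho)=\theta h(\rho)-F_2'(\rho)-\zeta$, and the oscillation of the
right-hand side over $[t-\ell,t]$ is at most $CM^5\ell^\alpha\le1$. Suppose that
$\rho_t(t)>2$. As $F_1'$ is increasing, we have $\rho_t(t')>1$ at every $t'\in[t-\ell,t]$
with $\rho(t')\le\rho(t)$. Going backward from $t$, we see that $\rho_t>1$ in the whole
interval. The other sign is treated in the same way.

Now we bound the time derivative of $a:=1+2g(\rho)$ from above. We have
$$a_t=-2h(\rho)\rho_t=-2\theta\,h(\rho)^2+2h(\rho)\bigl(F'(\rho)+\zeta\bigr).$$
If $\rho\in I$, then $a_t\le C$. If $\rho\in[\ell,1-\ell]\setminus I$, then
$|F'(\rho)|\le CM^{1/4}$ and $|h(\rho)|\ge c$. Hence $a_t\le CM^{1/4}$, and even $a_t\le0$ if
$t\ge M^{-1/2}$. If $\rho>1-\ell$, then $t\ge\ell$ because $|\rho_t|\le CK$, and
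\eqref{rigid} and $\rho<1$ force $\rho_t\ge-2$. So $a_t\le C$ in this case as well, and
the case $\rho<\ell$ is symmetric. In summary,
\begin{equation}\label{oneside}
a_t\le\lambda(t):=\begin{cases}C_1M^{1/4}&\mbox{if }t<M^{-1/2},\\
C_1&\mbox{if }t\ge M^{-1/2}.\end{cases}
\end{equation}
Here, $C_1$ does not depend on $c_1$; only the threshold for $M$ does. We may thus set
$c_1:=a_+^{-1}\exp(-C_1(T+1)/2)$.

\step2
We choose the initial datum as a function of $(\theta,\zeta)$. As long as a solution to
\eqref{ode} lies in $I$, it satisfies $\pt|\rho-\rho_c|\ge c_0\theta|\rho-\rho_c|-C$. Let
$x\in D_{4R}$ and $|\rho(x,\tau(x))-\rho_c|\le\sigma_0$. Integrating backward and using
$\theta\ge c_1Mt$, we find that the solution stays in $I$ for $0\le t\le\tau(x)$, with
\begin{equation}\label{back}
|\rho(x,t)-\rho_c|\le\sigma_0\exp\Bigl(-c_0\int_t^{\tau(x)}\theta\,dt'\Bigr)
+C\min\bigl\{M^{-1/2},(Mt)^{-1}\bigr\}.
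\end{equation}
Let $\rho^b(x,\cdot)$ be the backward solution with $\rho^b(x,\tau(x))=\rho_c+\sigma_0$. Fix
$\chi\in C_c^\infty(D_{3R})$ with $0\le\chi\le1$ and $\chi=1$ in $D_{2R}$, and define
\begin{equation}\label{datum}
\rho_0:=\hat\rho_0+\chi\,\bigl(\rho^b(\cdot,0)-\rho_c\bigr).
\end{equation}
The forward solution $\rho$ to \eqref{ode} with this datum satisfies
\begin{equation}\label{timing}
\rho_c+\sigma_1\le\rho(x,\tau(x))\le\rho_c+\sigma_0\quad\forall\,x\in D_{2R},
\end{equation}
with $\sigma_1=\sigma_0$.

If $B=0$ and $F'(\rho_c)=0$, we use a smooth datum instead. Let $\Phi$ be the
mollification at the scale $\ell^2$ of the function $x\mapsto\int_0^{\tau(x)}\theta(x,t)\,dt$.
In $D_{3R}$, the two functions differ by at most $C(M^5\ell^{2\alpha}+K\ell)\le1$. We put
\begin{equation}\label{datum2}
\rho_0:=\hat\rho_0+\sigma_2\,\chi\,\exp\bigl(-h'(\rho_c)\,\Phi\bigr).
\end{equation}
A primitive $G$ of $h'(\rho_c)/h$ in $(\rho_c,\rho_c+2\sigma_0]$ satisfies
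$G(\rho)=\log(\rho-\rho_c)+O(1)$. Since $F'/h$ is bounded in $I$, \eqref{ode} gives
$\pt G(\rho)=h'(\rho_c)\,\theta+O(1)$. For $x\in D_{2R}$ and $t\le\tau(x)$, we thus have
$$\log(\rho(x,t)-\rho_c)=\log\sigma_2-h'(\rho_c)\int_t^{\tau(x)}\theta\,dt'+O(1),$$
as long as $\rho$ remains in $I$. If $\sigma_2>0$ is a small enough constant, then $\rho$
does remain in $I$, and \eqref{timing} holds with some constant $\sigma_1>0$.

In either case, let $\theta^\sharp$ solve \eqref{lin} with $a=1+2g(\rho)$ and right-hand
side $M$. We check that $(\theta^\sharp,B[\rho])\in\cK$. By \eqref{oneside}, the function
$a_+^{-1}Mt\exp(-\frac12\int_0^t\lambda\,dt')$ is a subsolution, whence
$\theta^\sharp\ge c_1Mt$. Theorem~3.1, with an exponent $\gamma'\in(\gamma^*,1-1/\bar p)$,
gives $\theta^\sharp\le CK^{\gamma'}M\le K$. By {\bf (K2)} and \eqref{Bbound}, the H\"older
norms of $\theta^\sharp$ and $B[\rho]$ are $O(M^4)$.

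The mapping $(\theta,\zeta)\mapsto(\theta^\sharp,B[\rho])$ is continuous, by continuous
dependence for \eqref{ode} and Remark~2. It therefore has a fixed point in $\cK$. From now
on, $\theta$, $\zeta$, $\rho$ and $a$ refer to this fixed point, and $\rho_0^M$ is the
corresponding datum. Then $(\rho,-\theta)$ solves \eqref{ss1}--\eqref{ss4} with
$u\equiv-M$.

\step3
We prove the assertions on $\rho_0^M$. In the case \eqref{datum2}, we have $\Phi\ge cM$, and
the derivatives of $\Phi$ of order $n$ are $O(K\ell^{-2n})$. Hence,
$\rho_0^M-\hat\rho_0\to0$ in $C^\infty(\oO)$.

In the case \eqref{datum}, uniform convergence follows from \eqref{back}. Since $\theta$,
$\zeta=B[\rho]$ and $\tau$ are Lipschitz continuous in $x$, so is $\rho^b$. With
$$E(x,t):=\exp\Bigl(-\int_0^t\bigl(\theta\,h'(\rho^b)-F''(\rho^b)\bigr)dt'\Bigr)
\le C\exp\Bigl(-c_0\int_0^t\theta\,dt'\Bigr),$$
differentiation of \eqref{ode} and of the condition at $t=\tau(x)$ gives, for a.\,e.\ $x$,
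$$\nabla\rho^b(x,0)=-(E\rho^b_t)(x,\tau(x))\,\nabla\tau(x)
-\int_0^{\tau(x)}E\,\bigl(h(\rho^b)\nabla\theta-\nabla\zeta\bigr)\,dt .$$
The first term is $O(e^{-cM}K/\ell)$. As $E\le Ce^{-cMt^2}$, the contribution of
$\nabla\zeta$ is $O(M^{-1/2})$. By \eqref{back}, we also have
$E\,|h(\rho^b)|\le CM^{-1/2}e^{-cMt^2}$. Now \eqref{energy} and an integration by parts in
time show that $\int_0^Te^{-cMt^2}\|\nabla\theta\|_H^2\,dt\le CM$. By the Schwarz
inequality, the norm in $L^2(D_{3R})$ of the remaining term is at most
$CM^{-1/2}M^{-1/4}M^{1/2}$. Thus $\|\rho_0^M-\hat\rho_0\|_V\le CM^{-1/4}$, and (ii) is
proved.

\step4
We construct a self-similar subsolution. Since $\nu>\nu^*$, \eqref{form} shows that the
first Dirichlet eigenvalue of $-\Delta-U_\nu$ in $D_{Y-2}$ is negative for some $Y\ge3$. Let
$Z$ be a positive first eigenfunction, extended by zero. It is Lipschitz continuous, and
$\Delta Z+U_\nu Z\ge0$ in the sense of distributions in $\rz^3$. For $t=-s<0$ and
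$y=x/\sqrt s$, we put
$$a^0(x,t):=A_\nu(y),\qquad\psi(x,t):=s^{-\gamma}\,\Psi(y),\qquad\Psi:=e^{P_\nu}Z ,$$
and we normalize $Z$ so that $\Psi\le1$. We write $A=A_\nu$ and use
$\nabla P_\nu=\frac14Ay$ and $\Delta P_\nu=\frac34A+\frac14y\cdot\nabla A$. This gives
\begin{align}
s^{\gamma+1}\cL_{a^0}\psi
&=\gamma A\Psi+\tfrac12A\,y\cdot\nabla\Psi+\tfrac14(y\cdot\nabla A)\,\Psi-\Delta\Psi\nonumber\\
&=-e^{P_\nu}\Bigl(\Delta Z+\bigl((\tfrac34-\gamma)A-\tfrac1{16}A^2|y|^2\bigr)Z\Bigr)\le0 .
\label{subsol}
\end{align}

\step5
Fix $r_0>0$ with $2Yr_0\le R$ and $6r_0^2\le T/2$, and let
$\cC_r:=D_{Yr}\times(T-2r^2,T]$. In this step and the next one, we find a constant
$q\in(0,1/3)$ such that, for all large $M$, the hypothesis
\begin{equation}\label{hyp}
0<r\le r_0,\qquad\theta\ge\Theta\ \mbox{ in }\cC_r,\qquad\Theta^3r^4\ge K\log^7M
\end{equation}
implies that
\begin{equation}\label{gain}
\theta\ge q^{-2\gamma_0}\,\Theta\quad\mbox{in }\cC_{qr}.
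\end{equation}
For the moment, $q$ is arbitrary. The constants $C$ and the threshold for $M$ may depend
on $q$, but not on $r$ and $\Theta$. Assume \eqref{hyp}, and set
$$\delta:=\frac{\log^2M}\Theta\,,\qquad\eps:=\frac\delta{r^2}\,,\qquad N:=(K\delta)^{1/2}.$$
Since $\Theta\le K$, we deduce from \eqref{hyp} that
\begin{equation}\label{scales}
r\ge K^{-1/2},\qquad\eps\ge\delta\ge K^{-1},\qquad1\le N\le K,\qquad\eps N\le(\log M)^{-1/2}.
\end{equation}

Let $(x,t)\in D_{Yr}\times[T-r^2,T]$. If $t\le\tau(x)-\delta$, then \eqref{timing} and
\eqref{back} give $|\rho-\rho_c|\le C/M$. Since $g'(\rho_c)=0$ and $K\le M^2$, it follows
that
\begin{equation}\label{before}
|a-a_+|\le C/K\quad\mbox{and}\quad|a_t|\le C\qquad\mbox{if }t\le\tau(x)-\delta .
\end{equation}
After the time $\tau(x)$, we have $\theta\ge cM$, so that $\rho_t\ge c\,\theta$ whenever
$\rho_c+\sigma_1\le\rho\le1-\ell$. If $t\ge\tau(x)+\delta$, then the integral of $\theta$
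over $(t-\delta,t-\ell)$ is at least $\frac12\log^2M$. Hence $\rho>1-\ell$ in $[t-\ell,t]$,
and \eqref{rigid} yields
\begin{equation}\label{after}
\rho>1-\ell,\quad|\rho_t|\le2,\quad|a-a_-|\le C/K,\quad|a_t|\le C
\qquad\mbox{if }t\ge\tau(x)+\delta .
\end{equation}

We now average over one period of the oscillation in \eqref{tau}. For a function $v$, let
$$\bar v(x,t):=\int_0^1v(x+z\ell{\bf e}_1,t)\,dz .$$
Let $x\in D_{(Y-1)r}$ and $s:=T-t\in[4q^2r^2,r^2]$. As $z$ runs through $(0,1)$, the number
$S_z:=S(x_1/\ell+z)$ is uniformly distributed in $[a_-,a_+]$, and
$$\tau(x+z\ell{\bf e}_1)-t=s-\frac{|x|^2}{8\nu}\,S_z+O(\ell).$$
The set of all $z$ with $|s-|x|^2S_z/(8\nu)|\le2\delta$ is empty unless $|x|^2\ge cs$.
Its measure is therefore at most $C\eps$. On this set, we only use that $|a_t|\le CK$. For
the other $z$, either \eqref{before} or \eqref{after} applies, according as
$S_z<8\nu s/|x|^2$ or not. Now, by \eqref{Anu},
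$$a_-+(a_+-a_-)\,\bigl|\{z\in(0,1):S_z<8\nu s/|x|^2\}\bigr|=A_\nu(x/\sqrt s).$$
We conclude that
\begin{equation}\label{avg}
|\bar a(x,t)-A_\nu(x/\sqrt s)|\le C\eps,\qquad|\bar a_t|\le CK\eps,\qquad
\int_{T/2}^T|\bar a_t|\,dt\le C .
\end{equation}
The last inequality holds because $\bar a$ is bounded and $\bar a_t\le C_1$, by
\eqref{oneside}.

\step6
We compare $\theta$ with $\psi$. To this end, we replace $(x,t)$ by $(rx,T+r^2t)$, keep the
names $a$ and $\bar a$, and denote the rescaled function $\theta/\Theta$ by $\vartheta$. Let
$J:=(-1,-4q^2)$. In $D_Y\times J$, we have $\cL_a\vartheta\ge0$, $\vartheta\ge1$ and
$|a_t|\le CK$, and the bar now denotes an average over the length $\ell/r$. By
\eqref{avg} and $r^2K\eps=N^2$, the function $b:=\bar a-a^0$ satisfies
\begin{equation}\label{bbound}
\|b\|_{L^\infty(D_{Y-1}\times J)}\le C\eps,\qquad\|b_t\|_{L^2(D_{Y-1}\times J)}\le CN .
\end{equation}
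The derivative $b_t$ is not known to be small, so we correct $\psi$. Let $b^\eta$ be the
mollification of $b$ with respect to $x$ at the scale $\eta:=(\eps/N)^{1/2}$. By
\eqref{scales}, $K^{-1}\le\eta\le1/4$. We set
$$\varphi:=\psi\,\Bigl(1-\frac{b^\eta}{2a^0}\Bigr).$$
Recall that $\psi$ and $a^0$ are Lipschitz functions in $D_Y\times J$ that do not depend on
$M$, and that $\psi$ vanishes for $|x|\ge Y-2$. Hence,
\begin{equation}\label{phit}
\varphi=\psi+O(\eps),\qquad\varphi_t=\psi_t-\frac{\psi\,b^\eta_t}{2a^0}+O(\eps),
\end{equation}
and consequently
$$\bar a\varphi_t+\tfrac12\bar a_t\varphi
=a^0\psi_t+\tfrac12a^0_t\psi+\tfrac12(b_t-b^\eta_t)\psi+\Xi ,$$
where $\Xi$ vanishes for $|x|\ge Y-2$ and $|\Xi|\le C\eps(1+|b_t|+|b^\eta_t|)$. In other
words,
$$\cL_a\varphi=\cL_{a^0}\psi+\sum_{j=1}^4I_j ,$$
with the terms $I_j$ specified below. We show that they tend to zero in the space
$X:=L^2(J;H^{-1}(D_Y))$ as $M\to\infty$, uniformly in $r$ and $\Theta$.

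First, $I_1:=\Xi$ satisfies $\|I_1\|_X\le C\eps N$, by \eqref{bbound}. Next, let
$I_2:=-\Delta(\varphi-\psi)$. Since $|\nabla b^\eta|\le C\eps/\eta$, we have
$\|I_2\|_X\le C\eps/\eta=C(\eps N)^{1/2}$. For $I_3:=\frac12(b_t-b_t^\eta)\psi$, we move the
mollifier to the other factor: if $w\in H^1_0(D_Y)$, then
$$\Bigl|\int(b_t-b^\eta_t)\,\psi w\,dx\Bigr|=\Bigl|\int b_t\,\bigl(\psi w-(\psi w)^\eta\bigr)dx\Bigr|
\le C\eta\,\|b_t(t)\|_{L^2(D_{Y-1})}\|\nabla w\|_2 .$$
Thus $\|I_3\|_X\le C\eta N=C(\eps N)^{1/2}$. All three bounds tend to zero, by
\eqref{scales}. It remains to treat
$$I_4:=(a-\bar a)\,\varphi_t+\tfrac12(a_t-\bar a_t)\,\varphi .$$
If $v$ is bounded and $f$ is a Lipschitz function of $x$ supported in $D_{Y-3/2}$, then
moving the average to the other factor gives
\begin{equation}\label{osc}
\|(v-\bar v)f\|_{H^{-1}(D_Y)}\le C\,\frac\ell r\,\|v\|_\infty\,\|f\|_{W^{1,\infty}} .
\end{equation}
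We apply this to the pairs $(v,f)=(a_t,\varphi)$ and $(v,f)=(a,\psi b^\eta_t/(2a^0))$. In
both cases, the right-hand side is at most $CK^3\ell$. By \eqref{phit}, we are left with
$(a-\bar a)\psi_t+O(\eps)$. This tends to zero in $X$ as well: we approximate the fixed
function $\psi_t$ in $L^2(D_Y\times J)$ by smooth functions supported in
$D_{Y-3/2}\times J$, and we use \eqref{osc} and the boundedness of $a-\bar a$.

From \eqref{subsol}, we now have $\cL_a(\varphi-\vartheta)\le\sum_jI_j$. We test this
inequality by $w:=(\varphi-\vartheta)^+$, which vanishes near $\partial D_Y$ and is
$O(\eps)$ at $t=-1$, since $\psi(\cdot,-1)\le1$. By \eqref{chain},
$$\sup_{t\in J}\|w(t)\|_2^2\le C\eps^2+C\sum_{j=1}^4\|I_j\|_X^2 .$$
Hence $(\psi-\vartheta)^+\to0$ in $L^2(D_Y\times J)$ as $M\to\infty$, uniformly in $r$ and
$\Theta$.

In $D_q\times(-5q^2,-4q^2)$, we have $|y|\le1/2$ and thus $\psi\ge2c_2q^{-2\gamma}$, where
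$c_2>0$ does not depend on $q$. For large $M$, it follows that $\vartheta\ge c_2q^{-2\gamma}$
on at least half of this cylinder. We return to the original variables. By
\eqref{oneside}, $a\theta_t-\Delta\theta\ge-\frac12C_1\theta$ for $t\ge T/2$. So {\bf (K3)},
applied with the radius $qr$, gives
$$\theta\ge c_3\,q^{-2\gamma}\,\Theta\quad\mbox{in }\cC_{qr},$$
where $c_3>0$ does not depend on $q$ either. Since $\gamma>\gamma_0$, we can fix $q$ so
small that $c_3q^{-2\gamma}\ge q^{-2\gamma_0}$. This proves \eqref{gain}.

\step7
Finally, we iterate. Put $r_j:=q^jr_0$ and $\Theta_j:=\frac12c_1MT\,q^{-2\gamma_0j}$. The
pair $(r_0,\Theta_0)$ satisfies \eqref{hyp}, and $\Theta_j^3r_j^4=cM^3q^{(4-6\gamma_0)j}$
tends to zero as $j\to\infty$. Let $n\ge1$ be the first index with
$\Theta_n^3r_n^4<K\log^7M$. Applying \eqref{gain} $n$ times, we obtain $\theta\ge\Theta_n$ in
$\cC_{r_n}$, and the definition of $n$ gives
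$$\Theta_n\ge c\,M\,\bigl(M^{3-\bar p}\log^{-7}M\bigr)^{\gamma_0/(2-3\gamma_0)} .$$
By \eqref{param}, $\Theta_n/M^p\to\infty$ as $M\to\infty$.

Now let $|x|=r_n$. Then $\mu(x,T)=-\theta(x,T)\le-\Theta_n$. Moreover,
$T-\tau(x)\ge q^2r_{n-1}^2/6$, which exceeds the number $\delta=\eps r_{n-1}^2$ associated
with $(r_{n-1},\Theta_{n-1})$. Hence \eqref{after} holds at $(x,T)$, and \eqref{ode} yields
$F_1'(\rho(x,T))\ge c\,\Theta_n-C$. This proves \eqref{goal}. \qed

\vspace{4mm}
The data in Theorem 4.1 depend on $M$. A category argument removes this dependence.

\head{Corollary 4.2}
{\em Assume} {\bf (A1)}, {\bf (A3)} {\em and} {\bf (A4)}. {\em For $\rho_0\in\cR$, let
$(\rho^M,\mu^M)$ be the solution to \eqref{ss1}--\eqref{ss4} with $u\equiv-M$. Then}
\begin{equation}\label{sharp}
\limsup_{M\to\infty}\frac{\log\|\mu^M\|_\infty}{\log M}
=\limsup_{M\to\infty}\frac{\log\|F_1'(\rho^M)\|_\infty}{\log M}=p^*
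\end{equation}
{\em holds for all $\rho_0$ in a dense $G_\delta$ subset of
$$\cR_c:=\{\rho_0\in\cR:\ \min\rho_0<\rho_c<\max\rho_0\},$$
endowed with the topology of $V\cap C^0(\oO)$. For these data, the infimum in} {\bf (GP)}
{\em equals $p^*$. If $B=0$ and $F'(\rho_c)=0$, then every neighborhood of the constant
$\rho_c$ in $C^\infty(\oO)$ contains a datum for which \eqref{sharp} holds.}

\head{Proof}
By Theorem 3.2(i), both upper limits are at most $p^*$. Let ${\cal O}_n$ be the set of all
$\rho_0\in\cR$ for which there is some $M>n$ such that both $\|\mu^M\|_\infty$ and
$\|F_1'(\rho^M)\|_\infty$ exceed $M^{p^*-1/n}$. By the continuity statement in Theorem~3.2,
${\cal O}_n$ is open, and \eqref{sharp} holds in $\bigcap_n{\cal O}_n$.

The set $\cR_c$ is open in a Banach space. By Baire's theorem, it suffices to show that
${\cal O}_n\cap\cR_c$ is dense in $\cR_c$. For $\rho_0\in\cR_c$ and small $\eps>0$, let
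$$\hat\rho_0:=\rho_0-\max\bigl\{-\eps,\min\{\eps,\rho_0-\rho_c\}\bigr\}.$$
Since $\Omega$ is connected, $\hat\rho_0$ equals $\rho_c$ in some ball. As $\eps\searrow0$, it
tends to $\rho_0$ uniformly, and also in $V$, because the measure of
$\{0<|\rho_0-\rho_c|<\eps\}$ tends to zero. By Theorem~4.1, $\hat\rho_0$ lies in the closure
of ${\cal O}_n$.

For the last assertion, fix $x_*\in\Omega$, and consider the set of all
$\rho_0\in\cR\cap C^\infty(\oO)$ for which $\rho_0-\rho_c$ vanishes to infinite order at
$x_*$. This is a Baire space in the topology of $C^\infty(\oO)$, and it contains the
constant $\rho_c$. The functions that equal $\rho_c$ near $x_*$ are dense in it. We apply
the smooth version of Theorem~4.1 to them, with a ball $D$ that does not contain $x_*$, and
conclude as before. \qed

\head{Remark 3}
The controls $u\equiv-M$ are of size $O(M)$ in every Sobolev norm. So a constraint in
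$H^1(0,T;H)$, as imposed in \cite{CGS}, cannot replace the sign condition in
Theorem~3.2(ii). By \eqref{energy}, $\|\mu^M\|_{L^\infty(0,T;H)}=O(M)$; the superlinear growth
is thus a concentration effect. The threshold $\gamma^*$ in Theorem~3.1 is sharp as well,
since a smaller exponent in \eqref{linbound} would give \eqref{GP} with some $p<p^*$.

\head{Remark 4}
We do not decide whether \eqref{GP} holds at the endpoint $p=p^*$. For a fixed datum, the
lower bound is obtained only along a sequence of values of $M$, and genericity is meant
only in the sense of Baire. The construction uses the interior maximum of $g$ and the
absence of diffusion in \eqref{ss2}. It says nothing about monotone couplings such as
$g(\rho)=\rho$, or about the local model of \cite{CGPS}.

\begin{thebibliography}{99}
\small

\bibitem{AT}
S. N. Armstrong, M. Trokhimtchouk: Long-time asymptotics for fully nonlinear homogeneous
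parabolic equations. Calc. Var. Partial Differential Equations {\bf 38} (2010), 521--540.

\bibitem{Ar}
D. G. Aronson: Bounds for the fundamental solution of a parabolic equation.
Bull. Amer. Math. Soc. {\bf 73} (1967), 890--896.

\bibitem{AEK}
P. Auscher, M. Egert, B. W. Kosmala: Singular solutions to parabolic equations in one
space dimension. Preprint arXiv:2609.17351.

\bibitem{BDD}
H. Bouton, L. Desvillettes, H. Dietert: Global strong solutions for the triangular
Shigesada--Kawasaki--Teramoto cross-diffusion system in three dimensions and parabolic
regularisation for increasing functions. Preprint arXiv:2503.08186.

\bibitem{CGV}
M. C. Caputo, T. Goudon, A. Vasseur: Solutions of the 4-species quadratic
reaction-diffusion system are bounded and $C^\infty$-smooth, in any space dimension.
Anal. PDE {\bf 12} (2019), 1773--1804.

\bibitem{CGPS}
P. Colli, G. Gilardi, P. Podio-Guidugli, J. Sprekels: Well-posedness and long-time
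behavior for a nonstandard viscous Cahn--Hilliard system.
SIAM J. Appl. Math. {\bf 71} (2011), 1849--1870.

\bibitem{CGPSco}
P. Colli, G. Gilardi, P. Podio-Guidugli, J. Sprekels: Distributed optimal control of a
nonstandard system of phase field equations.
Contin. Mech. Thermodyn. {\bf 24} (2012), 437--459.

\bibitem{CGS3}
P. Colli, G. Gilardi, J. Sprekels: On an application of Tikhonov's fixed point theorem to
a nonlocal Cahn--Hilliard type system modeling phase separation.
J. Differential Equations {\bf 260} (2016), 7940--7964.

\bibitem{CGS}
P. Colli, G. Gilardi, J. Sprekels: Distributed optimal control of a nonstandard nonlocal
phase field system. arXiv:1605.07801 (2016).

\bibitem{CGSobs}
P. Colli, G. Gilardi, J. Sprekels: Distributed optimal control of a nonstandard nonlocal
phase field system with double obstacle potential. arXiv:1607.01991 (2016).

\bibitem{FMT}
K. Fellner, J. Morgan, B. Q. Tang: Global classical solutions to quadratic systems with
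mass control in arbitrary dimensions.
Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf 37} (2020), 281--307.

\bibitem{KPV}
S. Kamin, L. A. Peletier, J. L. V\'azquez: On the Barenblatt equation of elasto-plastic
filtration. Indiana Univ. Math. J. {\bf 40} (1991), 1333--1362.

\bibitem{KS}
N. V. Krylov, M. V. Safonov: A certain property of solutions of parabolic equations with
measurable coefficients. Math. USSR-Izv. {\bf 16} (1981), 151--164.

\bibitem{Li}
G. M. Lieberman: Second Order Parabolic Differential Equations.
World Scientific, River Edge, NJ, 1996.

\bibitem{PS}
M. Pierre, D. Schmitt: Blowup in reaction-diffusion systems with dissipation of mass.
SIAM J. Math. Anal. {\bf 28} (1997), 259--269.

\bibitem{PG}
P. Podio-Guidugli: Models of phase segregation and diffusion of atomic species on a
lattice. Ric. Mat. {\bf 55} (2006), 105--118.

\bibitem{Si}
L. Silvestre: Singular solutions to parabolic equations in nondivergence form.
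arXiv:2011.11678 (2020).

\bibitem{Ze}
Ya. B. Zeldovich: Regime classification of an exothermic reaction with nonuniform initial
conditions. Combust. Flame {\bf 39} (1980), 211--214.

\end{thebibliography}

\end{document}
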